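# The exploration exponent of pattern-matrix learning in sparse random Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pattern-matrix learning algorithm for regularly communicating Markov decision processes with $N$ states gives each action probability at least $\varepsilon_t$ at time $t$, where $\sum_t\varepsilon_t^N=\infty$. We determine how far the exponent $N$ can be lowered. Every regularly communicating transition law has an integer $\kappa_L$ such that a nonincreasing floor $\varepsilon_t$ forces all policies started in the communicating class to miss fewer than $L$ of its states exactly when $\sum_t\varepsilon_t^{\kappa_L}=\infty$.

Suppose that each state has $k$ actions, each with $d$ uniformly random successors, where $k,d\ge2$ are fixed. We prove that $\kappa_L=c\log(N/L)+O_P(1)$, uniformly in $L$, with an explicit constant $c$. In this model, $c\log N+O_P(1)$ is also the critical exponent for the algorithm to be nearly average-optimal for every reward function.

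**Keywords:** adaptive Markov decision processes, pattern-matrix learning, forced exploration, random digraphs, lower bounds.

## 1 Introduction and notation

The note [1] introduced a pattern-matrix learning algorithm (PMLA) for Markov decision processes (MDPs) consisting of one unknown communicating class and an absolutely transient class. If the exploration probabilities satisfy $\sum_t\varepsilon_t^N=\infty$, the class is found almost surely [1, Lemma 2.3]. The resulting policies become average-optimal as the discounting vanishes [1, Theorem 3.1]. For large $N$, this condition hardly allows exploration to decay.

Here we give a necessary and sufficient condition for finding the class. We then evaluate its exponent, up to an additive constant, for sparse random MDPs. The exponent is logarithmic in $N$ if the whole class must be found. It is bounded independently of $N$ if a fixed fraction may be missed.

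The closest result is due to Al Marjani, Garivier and Proutiere [2]. For their sampling rules, $\varepsilon_t\ge t^{-1/(m+1)}$ suffices, where $m$ is the diameter of the transition graph. They also show that one chain-shaped example needs an exponent of order $N$. Addario-Berry, Balle and Perarnau [3] proved that the random graph used below has diameter $(c+o(1))\log N$. Together these results account for the leading term of our upper bound when $L=1$. The constant $c$, and its explanation by a thin path followed by exponential growth, come from [3]; see [4] for undirected graphs.

The diameter is not in general a lower bound on the exponent (Section 4). Our contributions are the exact criterion, the lower bound for random MDPs, the bounded error, and the law for every $L$. Series criteria for uncontrolled chains are classical in simulated annealing [5, 6]. Our use of a value function of bounded variation borrows from stochastic games [7].

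We now formulate the problem. Let $S=\{1,\dots,N\}$, with action sets $A(x)$ of size at most $k$, transition law $q=(q_{xy}(a))$ and reward function $r$. The state and action at time $t$ are $X_t$ and $\Delta_t$. As in [1], $\psi(x,q|\pi)$ is the lower long-run expected average reward of a policy $\pi$, and $\psi(x,q)$ is its supremum over policies.

A *trap* is a nonempty set of states that is closed under some stationary policy. The law $q$ is *regularly communicating* if there is a communicating class $E\subsetneq S$, closed under all actions, that every policy reaches almost surely. The last requirement is equivalent to $T=S\setminus E$ containing no trap. All processes below start in $E$.

A *floor* is a nonincreasing sequence $0<\varepsilon_t\le1/k$. A policy *respects* it if, after every history, each available action has probability at least $\varepsilon_t$ at time $t$. For a stationary policy $f$, let $f^\varepsilon$ give probability $\varepsilon$ to each $a\ne f(x)$ and the remainder to $f(x)$.

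Let $Z$ be a nonempty set of state-action pairs on $E$. A set of states is identified with all pairs at those states. Put
$$\sigma_Z=\min\{t\ge0:(X_t,\Delta_t)\in Z\},\qquad h_\varepsilon(x)=\max_f\mathbb E_{f^\varepsilon}(\sigma_Z+1\mid X_0=x).$$
Each of these expectations is a rational function of $\varepsilon$ and is at least $1$. Hence there is an integer $\kappa(Z)\ge0$ with $\max_{x\in E}h_\varepsilon(x)\asymp\varepsilon^{-\kappa(Z)}$ as $\varepsilon\to0$. Define
$$\kappa_L(q)=\max\{\kappa(Z):Z\subset E,\ |Z|\ge L\},\tag{1.1}$$
with value $0$ if $L>|E|$.

In the *random model*, $k,d\ge2$ are fixed. Every state has $k$ actions and every action has $d$ *slots*. Each slot points independently to a uniformly chosen state. A law $q$ is *compatible* if $q_{xy}(a)>0$ exactly when a slot of $(x,a)$ points to $y$. Its positive entries are otherwise arbitrary. Put $D=kd$, let $s\in(0,1)$ solve $s=e^{-D(1-s)}$, and set
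$$\lambda=Ds,\qquad c=\frac1{\log D}+\frac1{\log(1/\lambda)},\qquad\alpha=\frac1{6k}.\tag{1.2}$$
Since $\lambda$ is the root below $1$ of $\lambda e^{-\lambda}=De^{-D}$, and $D\ge4$, we have $\lambda<0.08$.

Section 2 gives the lemmas. Section 3 determines the exponents and applies them to PMLA. Section 4 contains examples.

## 2 Preliminary lemmas

The first two lemmas hold for every regularly communicating $q$.

**Lemma 2.1.** *Let $\{\varepsilon_t\}$ be a floor and $\kappa=\kappa(Z)$.*

*(i) If $\sum_t\varepsilon_t^\kappa=\infty$, every policy respecting the floor plays $Z$ infinitely often, almost surely.*

*(ii) Otherwise $P(\sigma_Z=\infty)>0$ for some such policy and some initial state.*

*Proof.* The distributions $f^\varepsilon(\cdot|x)$ are the extreme points of the set of distributions $\gamma\ge\varepsilon$ on $A(x)$. Every $f^\varepsilon$ reaches $Z$. By the theory of terminating MDPs [8], one $f$ therefore attains $h_\varepsilon$ at all states, and $h_\varepsilon$ solves the optimality equation. Differences of rational functions have constant sign near $0$, so the same $f$ works on an interval $(0,\varepsilon_*]$.

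On that interval $G_\varepsilon=\varepsilon^\kappa h_\varepsilon$ is rational and bounded. It thus extends to a Lipschitz function of $\varepsilon\in[0,\varepsilon_*]$, with some constant $C$, and $\max G_0>0$. For $\gamma\ge\varepsilon$,
$$\sum_{a:(x,a)\notin Z}\gamma(a)\sum_yq_{xy}(a)G_\varepsilon(y)\le G_\varepsilon(x)-\varepsilon^\kappa,\tag{2.1}$$
with equality for $f^\varepsilon$.

(i) We may replace $\varepsilon_t$ by $\min(\varepsilon_t,\varepsilon_*)$. For $M_t=G_{\varepsilon_t}(X_t)1_{\{\sigma_Z\ge t\}}$, (2.1) gives
$$\mathbb EM_{t+1}\le\mathbb EM_t-\varepsilon_t^\kappa P(\sigma_Z\ge t)+C(\varepsilon_t-\varepsilon_{t+1}).$$
Hence $\sum_t\varepsilon_t^\kappa P(\sigma_Z\ge t)<\infty$, so $\sigma_Z<\infty$ almost surely. The same argument applies after every finite history.

(ii) Now $\kappa\ge1$ and $\varepsilon_t\to0$. Let $R$ be the set where $G_0$ is maximal. Letting $\varepsilon\to0$ in the equality case of (2.1) shows that $R$ is closed under $f$ and that $(x,f(x))\notin Z$ on $R$.

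Start in $R$ and use $f^{\varepsilon_t}$ at time $t$. With positive probability, the actions agree with $f$ before any prescribed large time $t_0$. Conditional on this event, equality in (2.1) gives
$$\mathbb EM_t\ge\max G_0-2C\varepsilon_{t_0}-\sum_{n\ge t_0}\varepsilon_n^\kappa\qquad(t\ge t_0).$$
The right side is positive for large $t_0$. As $M_t$ is bounded, $P(\sigma_Z=\infty)>0$. ∎

A *barrier of height $j$* is a chain $\emptyset\ne U_0\subset\dots\subset U_{j-1}\subset E$ such that:

- (a) for $i\le j-2$, every state of $E$ with a transition into $U_i$ belongs to $U_{i+1}$;
- (b) every state of $E\setminus U_i$ has an action that cannot lead into $U_i$;
- (c) $U_{j-1}$ contains no trap.

**Lemma 2.2.** *(i) If every trap in $E$ has a path of length at most $J$ to $Z\subset E$, then $\kappa(Z)\le J$.*

*(ii) For a barrier of height $j$, there are a stationary policy $f$ and $\Theta\ge1$ with the following properties. Under $f$, the process never enters any $U_i$ from outside, and it eventually leaves $U_{j-1}$. Suppose that $X_{t_0}\notin U_{j-1}$ and that, from then until it enters $U_0$, a policy deviates from $f$ with conditional probability at most $\delta_t$, where $\delta_t\le1/\Theta$ is nonincreasing. Then*
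$$P(U_0\text{ is entered during }[t_0,t_1])\le\sum_{t_0\le t<t_1}(\Theta\delta_t)^j.\tag{2.2}$$
*In particular, $\kappa(U_0)\ge j$.*

*Proof.* (i) The states reachable from $x$ under any $f$ form a trap. So $f^\varepsilon$ reaches $Z$ within $N+J$ steps with probability at least a constant times $\varepsilon^J$, from every state.

(ii) Let $e(x)$ be the least $i$ with $x\in U_i$, and let $e(x)=j$ if there is none. For $e(x)\ge1$, choose $f(x)$ to avoid $U_{e(x)-1}$. On $U_0$, choose it arbitrarily. Then $e$ never decreases under $f$, and by (a) it decreases by at most one under any action.

By (c), the mean exit time $\theta(x)$ from $U_{j-1}$ under $f$ is finite. It is zero outside $U_{j-1}$. Put $\Theta=\max\theta$ and
$$g_t(x)=(\Theta\delta_t)^{e(x)}\theta(x).$$
We have $g_{t+1}\le g_t$. If $X_t=x$ and $1\le e(x)<j$, the conditional mean of $g_t(X_{t+1})$ is at most
$$(\Theta\delta_t)^{e(x)}(\theta(x)-1)+\delta_t(\Theta\delta_t)^{e(x)-1}\Theta=g_t(x).$$
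If $e(x)=j$, it is at most $(\Theta\delta_t)^j$. Since $g_t\ge1$ on $U_0$, stopping on entry to $U_0$ proves (2.2). Taking $\delta_t=k\varepsilon$ gives the last assertion. ∎

The rest of this section concerns the random model. Constants depend only on $k,d$ unless stated otherwise. We use Grusho's theorem ([9]; see also [10]): with probability tending to $1$, the graph has a closed strongly connected set $E$ of size $(1-s+o(1))N$.

**Lemma 2.3.** *With probability tending to $1$, every trap has more than $\alpha N$ states, $0<|T|<\alpha N$, and every compatible law is regularly communicating.*

*Proof.* The expected number of traps with $w$ states is at most
$$\binom Nwk^w(w/N)^{dw}\le(ekw/N)^w.$$
For $w\le\alpha N$ this is at most $2^{-w}$, and for fixed $w$ it tends to $0$. Its sum over $1\le w\le\alpha N$ therefore tends to $0$. Since $0<s<\alpha$, Grusho's theorem gives the remaining assertions. ∎

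We shall explore the graph backwards, by a device familiar from bootstrap percolation [11]. Fix a set of *reserved* states. To *inspect* $x$ means to reveal which slots of unreserved states point to $x$. Inspect all states in an order that may depend on what has been revealed. The *rank* of a slot is the position of its target in that order.

At each step, the unrevealed slots are independent and uniform on the uninspected states. Consequently the ranks are independent and uniform on $\{1,\dots,N\}$. Let $Y(m)$ count the unreserved states with at least one slot of rank at most $m$. Let $Y_2(m)$ count those with at least two such slots.

**Lemma 2.4.** *There is an integer $C_0$ with the following property. Suppose that $u=\log(N/L)\ge C_0$ and $\ell\le u$. Fix disjoint sets $F_0,\dots,F_\ell,H$, each of size at most $L$, with $|F_0|=L$. Put $F=\bigcup_iF_i$, $F_i=\emptyset$ for $i>\ell$, $V_0=F_0$, and*
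$$V_{i+1}=V_i\cup F_{i+1}\cup\{x\notin F\cup H:x\text{ has a slot into }V_i\}.$$
*Then, for $J=\ell+\lceil u/\log D\rceil+C_0$,*
$$P(|V_J|\le(1-\alpha)N)\le C_0\,2^Ls^{|F|}.\tag{2.3}$$

*Proof.* Reserve $F\cup H$ and inspect states in the order in which they join the sets $V_i$. Write $v=|F|$, $v_i=|V_i|$ and $x_i=v_i-v_{i-1}$, with $v_{-1}=0$. The ratio $v/N\le(u+1)e^{-u}$ is small when $C_0$ is large.

For $m\le(1-\alpha)N$,
$$\mathbb EY(m)\ge(N-2v)\frac mN\Bigl(2-\frac mN\Bigr)\ge(1+2\alpha/3)m.$$
Put $\rho=(1+\alpha/2)^{-1}$. By Chernoff's bound, there is a constant $M$ such that $Y(m)\ge m/\rho$ for all integers $m\in[Mv,(1-\alpha)N]$, except with probability $O(s^v)$. Since $v_{i+1}\ge Y(v_i)$, outside this exception the event in (2.3) implies
$$v_i\le Mv+\rho^{J-i}N\qquad(i\le J).\tag{2.4}$$
It remains to bound the probability of (2.4).

Put $\beta_i=D((M+2)v/N+\rho^{J-i})$. Given the inspection of $V_{i-1}$, the variable $x_{i+1}-|F_{i+1}|$ is binomial. If (2.4) holds at $i$, its mean is at least
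$$(N-2v-v_i)\bigl(1-(1-x_i/N)^D\bigr)\ge D(1-\beta_i)x_i.\tag{2.5}$$

Let $\varphi(w)=1-e^{-Dw}$. Its iterates from any positive point converge to $1-s$, where its derivative is $\lambda$. Fix $\gamma>0$ so small that $2\gamma+6\gamma/s\le\log2$ and $\varphi'\le1/2$ on $[1-s-2\gamma,1]$.

Let $n=\lceil u/\log D\rceil$. Iterating $1/\varphi(w)\le1+1/(Dw)$ gives
$$\varphi^{\circ n}(\gamma L/N)\ge(2+1/\gamma)^{-1}.$$
Hence there is a constant $p$ such that $\varphi^{\circ i}(\gamma L/N)\ge1-s-\gamma$ for all $i\ge n+p$. Put $j=\ell+n+p$. By taking $C_0$ large, we ensure that $j\le J$ and $\sum_{i<j}\beta_i\le\gamma$.

Define $w_j=\gamma L/N$ and $w_i=\varphi((1-\beta_i)w_{i+1})$ for $i<j$. By (2.5), whenever (2.4) holds at $i$,
$$\mathbb E\bigl[(1-w_{i+1})^{x_{i+1}}\mid\text{inspection of }V_{i-1}\bigr]\le(1-w_{i+1})^{|F_{i+1}|}(1-w_i)^{x_i}.$$
Iterating, and using $(1-w_j)^{x_j}\ge e^{-2\gamma L}$, we obtain
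$$P\bigl(\text{(2.4) holds}\bigr)\le e^{2\gamma L}\prod_{i\le\ell}(1-w_i)^{|F_i|}.\tag{2.6}$$

Put $e_i=1-s-w_i\ge0$. Concavity gives $w_i\ge(1-\gamma)\varphi^{\circ(j-i)}(w_j)$, so $e_i\le2\gamma$ for $i\le\ell$. It also gives $w_i\ge\varphi(w_{i+1})-\beta_i$, so $e_i\le e_{i+1}/2+\beta_i$ for $i<\ell$. Therefore $\sum_{i\le\ell}e_i\le6\gamma$. The right side of (2.6) is at most $s^ve^{(2\gamma+6\gamma/s)L}\le2^Ls^v$. ∎

The next lemma bounds growth from above. Write $[V]$ for the set obtained from $V$ by repeatedly adding any state with at least two slots into the current set. As $k\ge2$, every state outside $[V]$ has an action avoiding $[V]$.

**Lemma 2.5.** *Fix a nonempty set $H$. Put $W_0=[H]$ and*
$$W_i=[W_{i-1}\cup\{x:x\text{ has a slot into }W_{i-1}\}].$$
*There are constants $C_1,c_1>0$ such that, if $a\ge4|H|$ and $aD^n\le N/(9D^2)$, then*
$$P(|W_n|>3aD^n)\le C_1e^{-c_1a}.$$

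*Proof.* Reserve $H$ and inspect states in the order in which they are added. Set $m_{-1}=0$ and
$$m_i=aD^i\bigl(2-(2/3)^i+D^{i-n}\bigr)\le3aD^i\qquad(0\le i\le n).$$
Suppose that
$$|H|+Y(m_{i-1})+Y_2(m_i)\le m_i\qquad(0\le i\le n).\tag{2.7}$$
Then $|W_i|\le m_i$ for all $i\le n$. Indeed, at a first violation, each of the first $\lfloor m_i\rfloor+1$ states added would be counted on the left of (2.7).

We have $\mathbb EY(m_{i-1})\le Dm_{i-1}$ and $\mathbb EY_2(m_i)\le D^2m_i^2/(2N)\le aD^{2i-n}/2$. Thus
$$\mathbb E\bigl(Y(m_{i-1})+Y_2(m_i)\bigr)\le m_i-\frac a2(2D/3)^i.$$
The variable on the left is a sum of independent terms in $[0,2]$. By Chernoff's bound, (2.7) fails at $i$ with probability at most $\exp(-c_1a(4D/9)^i)$. Since $4D/9>1$, summation completes the proof. ∎

Let $E^+\supset E$ be the set of states reachable from a directed cycle, the one-in-core of [10]. The *degree* of a state in $E^+$ is the number of slots of $E^+$ pointing to it. A *corridor* of length $\ell$ is a simple path $x_\ell\to\dots\to x_0$ in $E^+$ in which $x_0,\dots,x_{\ell-1}$ have degree one and the *head* $x_\ell$ has degree at least two.

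**Lemma 2.6.** *For every $\eta>0$ there is $K$ such that the following holds for all large $N$. If $1\le\ell\le\log N$, $L\ge1$ and $N\lambda^\ell\ge KL$, then with probability at least $1-\eta$ the class $E$ contains $L$ disjoint corridors of length $\ell$.*

*Proof.* We first show that $|E^+\setminus E|=O_P(1)$. Work on the event of Lemma 2.3. Each state of $E^+\setminus E$ ends a simple path in $T$ that has a further slot pointing from the path to its first state. In the whole graph, the expected number of such configurations with $v$ states is at most $vD^v$.

All predecessors of states in $T$ lie in $T$. For $v\le\log N$, Lemma 2.4 with $L=1$ and $H=\emptyset$ therefore bounds the expected number of configurations in $T$ by $2C_0v\lambda^v$. Here we use that the event in (2.3) is independent of the slots of $F$. These bounds are summable. Likewise, the expected number of paths in $T$ with $\lfloor\log N\rfloor$ states is at most $2C_0N\lambda^{\lfloor\log N\rfloor}=o(1)$. This proves the claim.

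Next, $E^+=V$ holds exactly when the slots of $V$ map onto $V$ and $S\setminus V$ contains no cycle. Given $E^+=V$, with $m=|V|\ge N/2$, the slots of $V$ thus form a uniform surjection onto $V$.

Its degrees are distributed as independent Poisson variables of parameter $D(1-s)$, each conditioned to be positive, and then conditioned to have sum $Dm$. Before the last conditioning, each has mean $D$ and equals $1$ with probability $\lambda$. The last conditioning has probability of order $m^{-1/2}$, by the local limit theorem. Hoeffding's inequality now shows that, with probability tending to $1$, there are $m_1=\lambda m+O(m^{2/3})$ states of degree one.

Condition on such degrees. The slots pointing to the states of degree one form a uniform injection into the $Dm$ slots. So the number $X$ of corridors has mean
$$\mu=\frac{(m_1)_\ell(m-m_1)D^\ell}{(Dm)_\ell}=(1+o(1))(1-\lambda)m\lambda^\ell\ge KL/3,$$
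where $(\cdot)_\ell$ is the falling factorial. The expected number of ordered disjoint pairs is $(1+o(1))\mu^2$.

Two intersecting corridors share precisely a segment $x_i,\dots,x_\ell$, as one sees by following the unique predecessors. The number $X'$ of ordered intersecting pairs, including identical ones, consequently satisfies
$$\mathbb EX'\le(1+o(1))\mu\sum_{i\ge0}\lambda^i\le2\mu.$$
All these errors are uniform for $\ell\le\log N$.

By the Chebyshev and Markov inequalities, $X\ge\mu/2$ and $X'\le8\mu/\eta$, except with probability $8/\mu+\eta/4+o(1)$. The Cauchy–Schwarz inequality then gives at least $X^2/X'\ge\eta\mu/32$ distinct heads. Corridors with distinct heads are disjoint. After discarding the $O_P(1)$ heads outside $E$, at least $L$ remain with the required probability, provided $K$ is large. ∎

## 3 Exponents for pattern-matrix learning

We begin with the exact form of [1, Lemma 2.3].

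**Theorem 3.1.** *Let $q$ be regularly communicating and let $\{\varepsilon_t\}$ be a floor. The following are equivalent.*

*(i) From every initial state in $E$, every policy respecting the floor almost surely leaves fewer than $L$ states of $E$ unvisited.*

*(ii) $\sum_t\varepsilon_t^{\kappa_L(q)}=\infty$.*

*If $\sum_t\varepsilon_t^{\kappa_L(q)+1}=\infty$, then under each such policy, almost surely fewer than $L$ states of $E$ have an action that is played only finitely often.*

*Proof.* The equivalence follows by applying Lemma 2.1 to the finitely many sets in (1.1).

For the last assertion, let $Z'$ contain one pair at each state of $Z\subset E$. Under $f^\varepsilon$, each visit to $Z$ plays $Z'$ with probability at least $\varepsilon$. Hence $\kappa(Z')\le\kappa(Z)+1$, and Lemma 2.1(i) applies to every such $Z'$ with $|Z|\ge L$. ∎

Our main result evaluates the exponent in the random model.

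**Theorem 3.2.** *Fix $k,d\ge2$ and $\eta>0$. There is $C=C(k,d,\eta)$ such that, for all large $N$ and each $1\le L\le N$, the following holds with probability at least $1-\eta$. Every compatible law $q$ is regularly communicating, and*
$$\bigl|\kappa_L(q)-c\log(N/L)\bigr|\le C.\tag{3.1}$$

*Proof.* We discard the event on which Lemma 2.3 fails. Write $u=\log(N/L)$.

*Upper bound.* We show that, with probability at least $1-\eta/4$, every set $W$ with $|W|\ge\alpha N$ satisfies
$$|\{x:\operatorname{dist}(W,x)=i\}|\le C'Ne^{-i/c}\qquad(i\ge0),\tag{3.2}$$
where $C'=C'(k,d,\eta)$. Given (3.2), fewer than $L$ states of $E$ are farther than $cu+C$ from any trap in $E$. Lemma 2.2(i) then proves the upper bound.

Fix an integer $K\ge1$, and for now let $L$ vary. Put $\ell=\lceil u/\log(1/\lambda)\rceil+K$. Choose $u_0=u_0(K)\ge C_0$ so that $\ell\le u$ whenever $u\ge u_0$. For such $L$, let $J$ be as in Lemma 2.4.

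Suppose that some $W$ with $|W|\ge\alpha N$ has $L$ states at a common finite distance greater than $J$. Trace these states back for $\ell$ steps in a breadth-first forest rooted at $W$. We obtain a forest with layers $F_0,\dots,F_\ell$, whose leaves are the $L$ states of $F_0$. Its edges are labelled by slots, and $|F_i|\le L$. The associated set $V_J$, with $H=\emptyset$, misses $W$. Thus the event in (2.3) occurs.

We count these forests. The shape of each component is a rooted subtree of the $D$-ary tree with all leaves at depth $\ell$. Let $y_i$ be the sum of $s^{\#\text{vertices}}4^{\#\text{leaves}}$ over shapes with all leaves at depth $i$. Then
$$y_0=4s,\qquad y_{i+1}=s\bigl((1+y_i)^D-1\bigr)\le\lambda y_ie^{Dy_i}.$$
Since $Dy_0<0.32$, induction gives $y_i\le2^{-i}y_0$. It follows that $y_\ell\le y_0e^{2Dy_0}\lambda^\ell\le\lambda^\ell$.

A specified forest with $v$ states and $p$ roots is present with probability $N^{p-v}$, independently of the event in (2.3). An ordered list of shapes has at most $N^v$ labellings, and each forest is counted $p!$ times. The probability of our supposition is therefore at most
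$$C_02^L4^{-L}\sum_{p\ge1}\frac{(Ny_\ell)^p}{p!}\le C_02^{-L}\bigl(e^{L\lambda^K}-1\bigr)\le C_0\lambda^KL(e^\lambda/2)^L.$$
For large $K$, the sum over all $L$ is at most $\eta/4$.

Outside this exceptional event, suppose that the set in (3.2) has $n_i\ge1$ elements. Taking $L=\min(n_i,\lfloor Ne^{-u_0}\rfloor)$ gives
$$i\le c\log(N/L)+K+C_0+2\le c\log(N/n_i)+C''.$$
This is (3.2).

*Lower bound.* Since $\kappa_L\ge0$, we may assume that $u$ exceeds a sufficiently large constant. Take $K\ge1$ from Lemma 2.6 with error probability $\eta/4$. Let $\ell$ be the largest integer with $N\lambda^\ell\ge KL$, so that $1\le\ell\le u$. Put $a=K'L$, where $K'\ge4$ will be chosen below. Let $n\ge0$ be the largest integer with $aD^n\le N/(18D^2)$. Then
$$\ell+n=cu+O(1).\tag{3.3}$$

The corridors depend on the graph, so we control growth from all possible choices at once. Fix $L$ disjoint slot-labelled paths $x_\ell\to\dots\to x_0$. Let $F_i$ consist of their states $x_i$, for $i<\ell$, and let $H$ consist of their heads. Form the sets $V_i$ of Lemma 2.4 and put $B=\bigcup_iV_i$. That lemma gives
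$$P(|B|\le N/2)\le C_02^Ls^{L\ell}.$$

Given the inspection of $B$, the slots of states outside $B\cup H$ are independent and uniform on $S\setminus B$. When $|B|\le N/2$, we may therefore apply Lemma 2.5 within $S\setminus B$, starting from $H$. Let $W_i$ be the resulting sets.

Call the system of paths *bad* if it is present, $|B|\le N/2$, and $|W_n|>3aD^n$. Its presence depends only on slots of $F\cup H$, which neither exploration uses. The expected number of bad systems is at most
$$\frac{(ND^\ell)^L}{L!}\,C_02^Ls^{L\ell}\,C_1e^{-c_1K'L}\le C_0C_1\Bigl(\frac{2eK}{\lambda}e^{-c_1K'}\Bigr)^L.$$
Choose $K'$ so that this is at most $\eta/4$ for every $L\ge1$.

Now suppose that no system is bad, and take $L$ disjoint corridors in $E$ from Lemma 2.6. The only slots from $E$ into $F$ are the corridor slots. Hence $B\subset F\cup T$, so $|B|\le N/2$ and $|W_n|\le3aD^n$. Define
$$U_i=F_0\cup\dots\cup F_i\quad(i<\ell),\qquad U_{\ell+i}=F\cup(W_i\cap E)\quad(0\le i\le n).$$

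Property (a) holds by construction. Every state of $E\setminus U_i$ has at most one slot into $U_i$, which gives (b). Finally,
$$|U_{\ell+n}|\le Nue^{-u}+N/(6D^2)<\alpha N,$$
so (c) follows from Lemma 2.3. We have a barrier of height $\ell+n+1$ with $|U_0|=L$. Lemma 2.2(ii) and (3.3) complete the proof. ∎

The Garnet test problems [12] draw the $d$ successors of an action without replacement. Their pattern is our model conditioned on an event whose probability tends to $e^{-k\binom d2}>0$. Theorem 3.2, and Theorem 3.3 below, therefore hold for them too.

We next recall PMLA from [1]. Its parameters are $\tau\in(0,1)$, a sequence $1=b_0>b_1>\cdots\to0$, and a strictly increasing $\phi:[0,1]\to[0,1]$ with $\phi(b_n)=b_{n+1}$. On the states found so far, each step does the following.

1. It updates the empirical transition law.
2. It performs one step of $(1-\tau)$-discounted value iteration with this law and selects a maximizing action at each state.
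3. It applies $\phi$ to the probability of every other action and gives the remainder to the maximizing action.

We initialize each newly found state as [1] initializes the starting state $i_0$, with value zero and uniform action probabilities. Denote the resulting policy by $\pi^\tau$.

**Theorem 3.3.** *Fix $k,d\ge2$ and $\eta>0$. There is $C$ such that, for all large $N$, the following holds in the random model with probability at least $1-\eta$. It holds for every compatible $q$, every $i_0\in E$, and all $\{b_n\}$ and $\phi$ as above.*

*(i) If $\sum_nb_n^{\,c\log N+C}=\infty$, then $\lim_{\tau\to0}\psi(i_0,q|\pi^\tau)=\psi(i_0,q)$ for every reward function.*

*(ii) If $\sum_nb_n^{\,c\log N-C}<\infty$, then $\sup_\tau\psi(i_0,q|\pi^\tau)<\psi(i_0,q)$ for some reward function.*

*Proof.* Write $g$ for the common value of $\psi(\cdot,q)$ on $E$.

(i) Choose $p$ with $b_p\le1/k$. Since $\phi(x)\le x$ on $(0,1]$, an update never lowers the probability of the maximizing action. By induction, PMLA respects the floor $b_{t+p}$. Theorems 3.1 and 3.2, with $L=1$, show that every pair on $E$ is played infinitely often.

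The empirical law therefore converges to $q$ on $E$. By contraction, the value iterates converge to the discounted value $v_\tau$. Every action that is not maximizing for $v_\tau$ is eventually penalized at each step, so its probability tends to zero. Consequently
$$\mathbb E\,r(X_t,\Delta_t)=\mathbb E\,v_\tau(X_t)-(1-\tau)\mathbb E\,v_\tau(X_{t+1})+o(1).$$
Averaging gives $\psi(i_0,q|\pi^\tau)\ge\tau\min_Ev_\tau$. This tends to $g$ by the vanishing discount limit [1, Lemma 1.1(iii)].

(ii) Use the barrier constructed in Theorem 3.2 for $L=2$. Its height is $j\ge c\log N-C$, so $\sum_nb_n^j<\infty$. Choose $z\in U_0\setminus\{i_0\}$. Replacing $U_0$ by $\{z\}$ preserves (a)–(c). Let $f$ and $\Theta$ be given by Lemma 2.2(ii).

For $x\ne z$, set $r(x,f(x))=0$ and give every other action reward $-1$. Give all actions at $z$ a reward so large that $g>0$. This is possible because the uniformly randomized policy visits $z$ with positive frequency. Until $z$ is found, all value iterates of PMLA are zero and its maximizing action is $f(x)$. Its behaviour up to that time does not depend on $\tau$.

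Among finite paths from $i_0$ that avoid $z$, choose one visiting the largest number of states. Extend it under $f$ until it is outside $U_{j-1}$, at a time $t_0$. PMLA follows this path with positive probability. By maximality, it can then find no new state before $z$. Until it finds $z$, its probability of deviating from $f$ at time $t\ge t_0$ is thus at most $kb_{t-t_0}$.

Choose $t_1\ge t_0$ with $\sum_{t\ge t_1}(\Theta kb_{t-t_0})^j<1$. With positive probability, PMLA follows $f$ from $t_0$ to $t_1$. By (2.2), it then has positive probability of avoiding $z$ forever. Hence $p_0=P(z\text{ is never visited})$ is positive and independent of $\tau$.

On this event all rewards are nonpositive. On almost every path, the upper limit of the average reward is at most $g$, by the average optimality equation on $E$ and the martingale strong law. Fatou's lemma now gives $\psi(i_0,q|\pi^\tau)\le(1-p_0)g$ for every $\tau$. ∎

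The reward in (ii) is chosen after the transition law and the initial state, and we do not estimate the size of the loss. Our lower bounds concern PMLA and guarantees valid for all policies respecting a floor. They do not restrict algorithms that deliberately steer towards unexplored states.

## 4 Examples

First take $E=\{1,\dots,m\}$, with two actions and one additional transient state. If both actions move one step around a directed cycle, then $\kappa_1=0$.

Suppose instead that one action moves around the cycle and the other returns to state $1$, a chain of the kind used in [2]. Every trap now contains state $1$. For $L<m$, the sets $U_i=\{m-L+1-i,\dots,m\}$, $0\le i<m-L$, form a barrier. Lemma 2.2 gives $\kappa_L=m-L$. Both classes have diameter $m-1$, so the diameter alone does not determine the exponent.

Table 4.1 lists the constants for the random model. The last two columns are the leading terms of (3.1); they omit the bounded error.

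**Table 4.1.** Constants for sparse random MDPs.

| $D=kd$ | transient fraction $s$ | $c$ | $N=10^6$, $L=1$ | $L=N/100$ |
|---|---|---|---|---|
| 4 | $1.98\times10^{-2}$ | 1.116 | 15.4 | 5.1 |
| 6 | $2.52\times10^{-3}$ | 0.797 | 11.0 | 3.7 |
| 10 | $4.54\times10^{-5}$ | 0.564 | 7.8 | 2.6 |

Finally, consider a floor $\varepsilon_t\asymp t^{-\beta}$ with fixed $\beta>0$. Condition (ii) of Theorem 3.1 becomes $\kappa_L\le1/\beta$. Take the largest number of states of $E$ that a policy respecting this floor can miss with positive probability. By Theorem 3.2, for large $N$ this number is of order
$$Ne^{-1/(c\beta)}$$
with probability at least $1-\eta$, where the implied constants depend only on $k,d,\eta$.
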